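# Sharp time-averaged position and bias error bounds for the rigid body Riccati observer with isotropic weights under arbitrary rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riccati observer of Shanbhag and Chang estimates the position, velocity and accelerometer bias of a rigid body from pose and inertial measurements. Its accuracy as a Kalman filter depends on how the body rotates, and we ask which rotations are the best and the worst. We assume isotropic weights and an exactly known attitude, but no bound on the angular velocity. We show that a constant attitude maximizes the long-run mean of the position error variance. The bound contains an explicit gain from rotating, and we determine all motions which attain the maximum. For the bias the order is reversed. A constant attitude minimizes the long-run mean square bias error of the optimal smoother. It does the same for the observer whenever the slowest pole at rest is real, which holds if the bias drifts slowly enough. An exact example shows that the position result does not extend to the velocity. The main tool is a version of the Horn–Fiedler determinant inequality with a remainder term.

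## 1 Introduction

Aerial vehicles commonly obtain their position and velocity by combining an accelerometer with a camera or another pose sensor. The accelerometer has a drifting bias, which must be estimated along with the state. This bias is fixed in the body, while the position is measured in the ground frame. Hence the accuracy of the estimates depends on the rotation of the vehicle, which is usually unknown when the sensors are selected.

The authors in [1] and [2] design locally convergent Riccati observers for inertial navigation. The authors in [3] obtain continuous, globally exponentially convergent observers for the pose, the velocity and both inertial biases. In their variable gain observer the attitude enters the Riccati equation through a single block, which couples the accelerometer bias to the velocity. Such convergence proofs rely on Gramian bounds for the Riccati solution [4]. These bounds show that the solution stays bounded, but they do not rank one motion against another.

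The effect of motion has been studied in two other settings. The authors in [5] show that manoeuvres can make errors observable when the attitude is not measured. The authors in [6] and [7] show that prescribed rotations of an inertial sensor, known as carouseling, reduce the drift of its integrated output. Neither setting covers an aided filter under an arbitrary rotation. There the answer is not evident: rotation averages the bias out of the position, but by doing so it hides the bias from the filter. Indeed, stopping after a long and fast rotation can make the position variance arbitrarily large for a short time.

We compare all rotations at once, for the variable gain observer of [3] with isotropic weights and exact attitude. We prove that rest, meaning a constant attitude, gives the largest long-run mean position variance. We also find the infimum over all motions. We then prove that rest gives the smallest long-run mean bias variance. This holds for the smoother with any isotropic weights, and for the observer when its slowest pole at rest is real. To our knowledge, these are the first sharp bounds for this Riccati equation over all rotations.

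Our starting point is the classical relation between filtering error, mutual information and a Fredholm determinant [8, 9]. The authors in [10] use the same link between error and information to study limits of filtering. We show that, up to finite rank, a rotation only conjugates one factor of the determinant by a unitary operator. The inequalities of Horn [11], Fiedler [12] and Lidskii [13] then apply. We add a remainder term to the Horn–Fiedler inequality in order to measure the gain from rotating. The bound on the bias error of the observer needs a separate argument.

## 2 Preliminaries

We write $e_1,e_2,e_3$ for the standard basis of $\mathbb R^3$, $v_\times$ for the cross product matrix of $v$, and $y_+=\max(y,0)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or matrix, and the Hilbert–Schmidt norm of an operator. Inequalities between self-adjoint operators refer to their quadratic forms. Determinants of operators are Fredholm determinants.

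Consider the rigid body
$$\dot R=R\Omega_\times,\qquad \dot p=v,\qquad \dot v=g+Ra,$$
with measurements of $R$, $p$ and $a_m=a+b_a$. The translational part of the variable gain observer of [3] is
$$\dot{\bar p}=\bar v+K_3(p-\bar p),\qquad \dot{\bar v}=g+R(a_m-\bar b_a)+K_4(p-\bar p),\qquad \dot{\bar b}_a=K_5(p-\bar p).$$
The gains $K_3,K_4,K_5$ are the three blocks of $PC^TQ$, where
$$\dot P=AP+PA^T-PC^TQCP+V,\qquad A=\begin{bmatrix}0&I_3&0\\0&0&-R(t)\\0&0&0\end{bmatrix},\qquad C=\begin{bmatrix}I_3&0&0\end{bmatrix}.\tag{1}$$
We denote the diagonal blocks of $P$ by $P_{pp}$, $P_{vv}$ and $P_{bb}$. The following is assumed throughout.

**Assumption 1.** The attitude $R:[0,\infty)\to\mathrm{SO}(3)$ is a measurable deterministic function, and $P(0)>0$. The weights are isotropic: $Q=I_3$ and $V=\mathrm{diag}(q_1,q_2,q_3)\otimes I_3$ with $q_1,q_2,q_3>0$.

The case $Q=qI_3$ reduces to this one on multiplying $P$ and $V$ by $q$. The observer is the Kalman–Bucy filter, and $P$ is its error covariance, for the model
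$$dx=Ax\,dt+V^{1/2}dw,\qquad dy=Cx\,dt+dw',\qquad x(0)\sim\mathcal N(0,P(0)).\tag{2}$$
Here $x=(x_p,x_v,x_b)$, known inputs have been subtracted, and $w,w'$ are standard Brownian motions independent of each other and of $x(0)$. All variances below refer to (2).

Define
$$N(\nu)=\nu^4+q_1\nu^2+q_2,\qquad d(s)=s^2+\alpha s+\beta,\qquad \beta=\sqrt{q_2},\qquad \alpha=\sqrt{q_1+2\beta},$$
so that $|d(i\nu)|^2=N(\nu)$. Let $\chi(s)=s^3+k_3s^2+k_4s+k_5$ be the real Hurwitz polynomial with $|\chi(i\nu)|^2=\nu^2N(\nu)+q_3$. Its coefficients satisfy
$$k_3^2-2k_4=q_1,\qquad k_4^2-2k_3k_5=q_2,\qquad k_5^2=q_3.\tag{3}$$
For $R\equiv I_3$, substitution shows that the stabilizing equilibrium of (1) is $Z\otimes I_3$, where
$$Z=\begin{bmatrix}k_3&k_4&-k_5\\k_4&k_3k_4-k_5&-k_3k_5\\-k_5&-k_3k_5&k_4k_5\end{bmatrix}.$$
This is the matrix used in [3] to analyse the constant gain observer. At rest, the position, velocity and bias variances per axis therefore converge to $k_3$, $k_3k_4-k_5$ and $k_4k_5$. With no bias at all, the position variance converges to $\alpha$.

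We have $\int_{\mathbb R}\log|1+\sigma^2/\nu^2|\,d\nu=2\pi\operatorname{Re}\sigma$ when $\operatorname{Re}\sigma>0$. Factoring $d$ and $\chi$ gives
$$\frac1{2\pi}\int_{\mathbb R}\log\frac{N}{\nu^4}\,d\nu=\alpha,\qquad \frac1{2\pi}\int_{\mathbb R}\log\Big(1+\frac{q_3}{\nu^2N}\Big)d\nu=k_3-\alpha.\tag{4}$$
Constants in $O(\cdot)$ terms may depend on the weights and on $P(0)$, but not on $R$.

## 3 Proposed bounds

We first bound the position error from above, and then the bias error from below.

### 3.1 Position Error Bound

Fix $T>0$ and work in $L^2([0,T];\mathbb C^3)$. Let $(Jf)(t)=\int_0^tf$, and regard $R$ as a unitary multiplication operator. The covariance operator of $x_p$ in (2) is
$$\mathcal K=\mathcal OP(0)\mathcal O^*+q_1JJ^*+q_2J^2J^{*2}+q_3J^2RJJ^*R^TJ^{*2},\tag{5}$$
where $\mathcal O$ maps an initial state to its free output. The next lemma is classical [8, 9]. Both sides are twice the mutual information between $x_p$ and $y$ on $[0,T]$.

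**Lemma 1.** $\int_0^T\operatorname{tr}P_{pp}\,dt=\log\det(I+\mathcal K)$.

Let $\mathcal F=\{(2j+1)\pi/T: j\in\mathbb Z\}$. The functions $T^{-1/2}e^{i\nu t}e_l$, with $\nu\in\mathcal F$ and $l=1,2,3$, form an orthonormal basis. Write $[f]$ for the operator which multiplies them by $f(\nu)$, and define
$$\mathcal A=[1/N],\qquad \mathcal B=R\,[q_3/\nu^2]\,R^T.\tag{6}$$
The eigenvalues of $\mathcal A$ and $\mathcal B$ do not depend on the motion.

**Lemma 2.** As $T\to\infty$,
$$\int_0^T\operatorname{tr}P_{pp}\,dt=3\alpha T+\log\det(I+\mathcal A\mathcal B)+O(\log T).$$

*Proof.* The operator $J_af=Jf-\frac12\int_0^Tf$ equals $[1/(i\nu)]$, and $J-J_a$ has rank three. Let $\mathcal K_a$ be obtained from (5) by deleting the first term and replacing $J$ by $J_a$. The rank of $\mathcal K-\mathcal K_a$ is at most an absolute constant $r$. By the min-max principle, the $(j+r)$-th largest eigenvalue of either operator is at most the $j$-th largest of the other. Both are nonnegative with operator norm $O(T^6)$. Hence
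$$\log\det(I+\mathcal K)=\log\det(I+\mathcal K_a)+O(\log T).$$
Since $I+\mathcal K_a=[N/\nu^4]+J_a^2\mathcal BJ_a^{*2}$,
$$\log\det(I+\mathcal K_a)=3\sum_{\nu\in\mathcal F}\log\frac{N}{\nu^4}+\log\det(I+\mathcal A\mathcal B).$$
The summand decreases in $|\nu|$ and has a logarithmic singularity at zero. Comparing the sum with the first integral in (4) and using Lemma 1 gives the claim. $\square$

Without its last term, the following inequality is that of Horn and Fiedler [11, 12].

**Lemma 3.** Let $\mathcal A,\mathcal B$ be injective positive trace class operators. Let $a_1\ge a_2\ge\cdots$ and $b_1\ge b_2\ge\cdots$ be their eigenvalues, with orthonormal eigenbases $(u_j)$ and $(w_j)$. Put
$$\rho_j=\frac{a_jb_j}{1+a_jb_j},\qquad \rho_{\mathcal A}=\sum_j\rho_ju_ju_j^*,\qquad \rho_{\mathcal B}=\sum_j\rho_jw_jw_j^*.$$
Suppose that $\Lambda\ge1$ and
$$\rho_i-\rho_j\le\Lambda\min\{1-a_j/a_i,\ 1-b_j/b_i\}\qquad\text{for all }i<j.\tag{7}$$
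Then
$$\log\det(I+\mathcal A\mathcal B)\le\sum_j\log(1+a_jb_j)-\frac{\|\rho_{\mathcal A}-\rho_{\mathcal B}\|^2}{8\Lambda}.$$

*Proof.* Let $m_1\ge m_2\ge\cdots>0$ be the eigenvalues of $\mathcal B^{1/2}\mathcal A\mathcal B^{1/2}$, with orthonormal eigenvectors $v_j$. Fix $k$. Let $E$ be the span of $\mathcal B^{1/2}v_1,\dots,\mathcal B^{1/2}v_k$, and let $\Pi_k$ be the orthogonal projection onto $E$. Write $\det_E$ for the determinant of a quadratic form restricted to $E$, computed in an orthonormal basis.

In the basis $\mathcal B^{1/2}v_j$, the forms $\mathcal A$ and $\mathcal B^{-1}$ have matrices $\mathrm{diag}(m_j)$ and $I_k$. Therefore
$$\delta_k:=\sum_{j\le k}\log\frac{a_jb_j}{m_j}=\delta^{\mathcal A}+\delta^{\mathcal B},\qquad \delta^{\mathcal A}=\log\frac{a_1\cdots a_k}{\det_E\mathcal A},\qquad \delta^{\mathcal B}=\log\big(b_1\cdots b_k\det\nolimits_E\mathcal B^{-1}\big).$$

By the Cauchy–Binet formula there is a probability distribution $\pi$ on sets $S$ of $k$ indices such that, for nonnegative $z_j$,
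$$\det\nolimits_E\Big(\sum_jz_ju_ju_j^*\Big)=\sum_S\pi(S)\prod_{j\in S}z_j.\tag{8}$$
Its marginals are $\pi_j=\langle u_j,\Pi_ku_j\rangle$, and they sum to $k$. Let $\mathcal A_+$ and $\mathcal A_-$ have eigenvectors $u_j$ and eigenvalues $a_j^+=\max(a_j/a_k,1)$ and $a_j^-=\min(a_j/a_k,1)$. Then
$$\frac{\prod_{j\in S}a_j}{a_1\cdots a_k}=\Big(\prod_{j\in S}a_j^-\Big)\frac{\prod_{j\in S}a_j^+}{\det\mathcal A_+},$$
and both factors are at most one. Dropping either factor in (8) gives
$$e^{-\delta^{\mathcal A}}\le\det\nolimits_E\mathcal A_-,\qquad e^{-\delta^{\mathcal A}}\le\frac{\det_E\mathcal A_+}{\det\mathcal A_+}=\det\nolimits_{E^\perp}\mathcal A_+^{-1}.$$
The equality is Jacobi's identity for complementary minors, which applies because $\mathcal A_+-I$ has finite rank. Apply $\log\det Y\le\operatorname{tr}(Y-I)$ to both bounds and add them:
$$2\delta^{\mathcal A}\ge\sum_{j>k}\Big(1-\frac{a_j}{a_k}\Big)\pi_j+\sum_{j\le k}\Big(1-\frac{a_k}{a_j}\Big)(1-\pi_j).$$
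By (7) and $\sum_j\pi_j=k$,
$$2\Lambda\delta^{\mathcal A}\ge\sum_{j>k}(\rho_k-\rho_j)\pi_j+\sum_{j\le k}(\rho_j-\rho_k)(1-\pi_j)=\sum_{j\le k}\rho_j-\operatorname{tr}(\Pi_k\rho_{\mathcal A})\ge0.\tag{9}$$
Next use (8) in the basis $(w_j)$, with marginals $\pi_j'$. Jensen's inequality gives
$$\delta^{\mathcal B}\ge\sum_{j>k}\pi_j'\log\frac{b_k}{b_j}+\sum_{j\le k}(1-\pi_j')\log\frac{b_j}{b_k}.$$
Since $\log y\ge1-1/y$, inequality (9) also holds with $\mathcal B,\pi'$ in place of $\mathcal A,\pi$.

We now sum over $k$. Put
$$\theta_j=\frac{m_j}{1+m_j},\qquad D=\sum_j(\theta_j-\rho_j)^2,\qquad \Theta=\sum_k(\theta_k-\theta_{k+1})\Pi_k.$$
By Pinsker's inequality,
$$\log\frac{1+a_jb_j}{1+m_j}-\theta_j\log\frac{a_jb_j}{m_j}=\theta_j\log\frac{\theta_j}{\rho_j}+(1-\theta_j)\log\frac{1-\theta_j}{1-\rho_j}\ge2(\theta_j-\rho_j)^2.$$
Summation by parts, in which the boundary term is nonnegative because $\delta_k\ge0$, yields
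$$\sum_j\log\frac{1+a_jb_j}{1+m_j}\ge2D+\sum_k(\theta_k-\theta_{k+1})\delta_k.\tag{10}$$
The projections $\Pi_k$ are nested, so the nonzero eigenvalues of $\Theta$ are the $\theta_j$. Hence
$$\sum_k(\theta_k-\theta_{k+1})\Big(\sum_{j\le k}\rho_j-\operatorname{tr}(\Pi_k\rho_{\mathcal A})\Big)=\sum_j\theta_j\rho_j-\operatorname{tr}(\Theta\rho_{\mathcal A})=\frac{\|\Theta-\rho_{\mathcal A}\|^2-D}{2},$$
and likewise for $\mathcal B$. By (9), the right side of (10) is at least
$$2D+\frac{\|\Theta-\rho_{\mathcal A}\|^2+\|\Theta-\rho_{\mathcal B}\|^2-2D}{4\Lambda}\ge\frac{\|\rho_{\mathcal A}-\rho_{\mathcal B}\|^2}{8\Lambda}.\qquad\square$$

Define
$$\rho(\nu)=\frac{q_3}{\nu^2N(\nu)+q_3},\qquad \kappa(u)=\frac1{2\pi}\int_{\mathbb R}\rho(\nu)e^{i\nu u}d\nu,$$
$$\mathcal E_T(R)=\int_0^T\!\!\int_0^T\kappa(t-s)^2\,\|R(t)-R(s)\|^2\,ds\,dt.$$
The function $\kappa$ is real and even, and on $u>0$ it is a combination of the decaying modes of $\chi$. Thus $\mathcal E_T$ measures how much the body turns within the response time of the observer.

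**Theorem 1.** Under Assumption 1, let
$$\Lambda=\max\Big\{3,\frac{q_2^2}{q_1q_3}\Big\},\qquad \varepsilon=\min\Big\{1,\lambda_{\min}(P(0)),\frac{q_1}3,\frac{q_2}3,\frac{q_3}3\Big\}.$$

(i) For every motion $R$ and every $T>0$,
$$\int_0^T\operatorname{tr}P_{pp}\,dt\le3k_3T-\frac{\mathcal E_T(R)}{8\Lambda}+\log\det\frac{P(0)}{\varepsilon}.$$

(ii) The mean $\frac1T\int_0^T\operatorname{tr}P_{pp}\,dt$ tends to the rest value $3k_3$ if and only if $\mathcal E_T(R)/T\to0$.

(iii) The lower limit of this mean is always at least $3\alpha$. Its upper limit is arbitrarily close to $3\alpha$ for suitable smooth periodic motions.

*Proof.* (i) We apply Lemma 3 to the operators (6). Both $1/N$ and $q_3/\nu^2$ decrease in $|\nu|$, so $\rho_{\mathcal A}=[\rho]$ and $\rho_{\mathcal B}=R[\rho]R^T$.

To check (7), regard $N$ and $F=\xi N+q_3$ as polynomials in $\xi=\nu^2$. Since $N-q_2\le\xi N'$ and $q_2\le N$, we have $N^2\le2\xi NN'+q_2^2$. Since also $N'\ge q_1$,
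$$F'N=N^2+\xi NN'\le3\xi NN'+q_2^2\le\Lambda N'F.$$
Moreover $\xi F'\le3F\le\Lambda F$. Let $0<\xi_1<\xi_2$, and let $z$ be either $N(\xi_1)/N(\xi_2)$ or $\xi_1/\xi_2$. Integrating these inequalities gives $F(\xi_1)/F(\xi_2)\ge z^\Lambda$. Therefore
$$\frac{q_3}{F(\xi_1)}-\frac{q_3}{F(\xi_2)}\le1-z^\Lambda\le\Lambda(1-z),$$
which is (7).

By Poisson summation, $[\rho]$ has the kernel $\sum_{l\in\mathbb Z}(-1)^l\kappa(t-s+lT)I_3$. Since $\kappa$ decays exponentially, the sum over $l\ne0$ has norm $O(1)$ in $L^2([0,T]^2)$. Also $\|I_3-R(t)R(s)^T\|=\|R(t)-R(s)\|$. Hence
$$\|\rho_{\mathcal A}-\rho_{\mathcal B}\|=\sqrt{\mathcal E_T(R)}+O(1),\qquad \mathcal E_T(R)=O(T).\tag{11}$$
The second integral in (4) gives $\sum_j\log(1+a_jb_j)=3(k_3-\alpha)T+O(\log T)$. Lemmas 2 and 3 now yield
$$\int_0^T\operatorname{tr}P_{pp}\,dt+\frac{\mathcal E_T(R)}{8\Lambda}\le3k_3T+O(\sqrt T).\tag{12}$$

To remove the error term, first take the initial value $\varepsilon I_9$, and repeat $R|_{[0,T)}$ periodically. By the choice of $\varepsilon$,
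$$\varepsilon(A+A^T)-\varepsilon^2C^TC+V\ge0.$$
The comparison theorem for Riccati equations gives $P(t)\ge\varepsilon I_9$ for all $t$. By the same theorem, the solution on each period dominates the solution on the first. So the left side of (12) on $[0,nT]$ is at least $n$ times its value on $[0,T]$. Dividing by $n$ and letting $n\to\infty$ proves (12) with no error term.

For the given initial value, write (5) as $\mathcal K=\mathcal OP(0)\mathcal O^*+\mathcal K_0$ and put $M=\mathcal O^*(I+\mathcal K_0)^{-1}\mathcal O$. Then $\det(I+\mathcal K)=\det(I+\mathcal K_0)\det(I_9+P(0)M)$, and
$$\det(I_9+P(0)M)=\det P(0)\,\det(P(0)^{-1}+M)\le\det\frac{P(0)}\varepsilon\,\det(I_9+\varepsilon M).$$
With Lemma 1 this proves (i).

(ii) Necessity follows from (i). Suppose that $\mathcal E_T(R)=o(T)$. Fix $\eta>0$ and put
$$f(\nu)=\min\{1/\eta,\ (q_3/\nu^2-\eta)_+\}.$$
Since $\rho'(\nu)<0$ for $\nu>0$, $f$ is a Lipschitz function of $\rho$. In the Fourier basis, the entries of $[f]R-R[f]$ are those of $R$ multiplied by $f(\nu)-f(\nu')$. So (11) gives $\|[f]-R[f]R^T\|=o(\sqrt T)$. For fixed $\eta$ this difference has rank $O(T)$, and hence trace norm $o(T)$.

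On nonnegative operators, $X\mapsto\log\det(I+X)$ is monotone and 1-Lipschitz in the trace norm. Since $\mathcal B\ge R[f]R^T$ and $\mathcal A\le I/q_2$,
$$\liminf_{T\to\infty}\frac1T\log\det(I+\mathcal A\mathcal B)\ge\frac3{2\pi}\int_{\mathbb R}\log(1+f/N)\,d\nu.$$
As $\eta\to0$ the right side increases to $3(k_3-\alpha)$. Lemma 2 and (i) give the claim.

(iii) The lower bound follows from Lemma 2, since $\log\det(I+\mathcal A\mathcal B)\ge0$. Consider
$$R_c(t)=\exp(ct\,e_{3\times})\exp(2ct\,e_{1\times}).\tag{13}$$
Its mean is $e_3e_3^Te_1e_1^T=0$, so it contains only the frequencies $jc$ with $1\le|j|\le3$. It suffices to consider horizons $T$ which are multiples of $2\pi/c$. Hadamard's inequality in the eigenbasis of $\mathcal B$ gives
$$\log\det(I+\mathcal A\mathcal B)\le3\sum_{\nu\in\mathcal F}\log\Big(1+\frac{q_3}{\nu^2}\max_{1\le|j|\le3}\frac1{N(\nu+jc)}\Big).$$
The summand is bounded by the integrable function $\log(1+q_3/(q_2\nu^2))$, which decreases in $|\nu|$. After division by $T$, the sum therefore tends to $1/(2\pi)$ times the integral of the summand. This integral tends to zero as $c\to\infty$ by dominated convergence. $\square$

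In particular, every continuous nonconstant periodic rotation strictly improves the long-run mean position accuracy.

The theorem also has a meaning without noise. By Liouville's formula, the transition matrix of the error system $\dot x=(A-PC^TC)x$ has determinant $\exp(-\int_0^T\operatorname{tr}P_{pp}\,dt)$. Thus rest gives the fastest long-run contraction of volumes in the error space.

### 3.2 Bias Error Bounds

We first allow the whole record to be used, as in offline calibration. Let $S_T(t)$ be the conditional covariance of $x_b(t)$ given $y$ on $[0,T]$.

**Theorem 2.** Under Assumption 1, every motion satisfies
$$\liminf_{T\to\infty}\frac1T\int_0^T\operatorname{tr}S_T(t)\,dt\ge\frac3{2\pi}\int_{\mathbb R}\frac{q_3N(\nu)}{\nu^2N(\nu)+q_3}\,d\nu.$$
At rest the limit exists and equality holds.

*Proof.* The time integral is the trace of the conditional covariance operator
$$\Sigma=\mathcal K_{bb}-\mathcal K_{bp}(I+\mathcal K)^{-1}\mathcal K_{bp}^*.$$
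Apart from the contribution of $x(0)$, we have $\mathcal K_{bb}=q_3JJ^*$ and $\mathcal K_{bp}=-q_3JJ^*R^TJ^{*2}$. Delete that contribution and replace $J$ by $J_a$, as in Lemma 2. This changes $\Sigma$ by an operator whose rank is at most an absolute constant $r$. By the matrix inversion lemma, the result is
$$\Sigma_a=\big([\nu^2/q_3]+R^T\mathcal AR\big)^{-1}.$$

Put $\sigma(\nu)=\nu^2/q_3+1/N(\nu)$ and $\sigma_0=\min_{\mathbb R}\sigma>0$. Let $f(z)=1/z$ for $z\ge\sigma_0$, continued by its tangent line on $[0,\sigma_0]$. Then $f$ is positive, convex and decreasing, and $f(z)\le\min(1/z,2/\sigma_0)$. Let $z_1\le z_2\le\cdots$ be the eigenvalues of $\Sigma_a^{-1}$. By the min-max principle,
$$\operatorname{tr}\Sigma\ge\sum_{j>r}\frac1{z_j}\ge\sum_jf(z_j)-\frac{2r}{\sigma_0}.$$

Compress $\Sigma_a^{-1}$ to the first $n$ Fourier basis vectors, ordered by $|\nu|$. The compression is $\mathrm{diag}(1/b_j)+Y$, where $a_j,b_j$ are the decreasing eigenvalues of the operators (6). Its increasing eigenvalues satisfy $z_j'\ge z_j$. The decreasing eigenvalues of $Y$ satisfy $a_j'\le a_j$.

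Lidskii's theorem [13, Section III.4] states that the eigenvalues of a sum $X+Y$ of Hermitian matrices majorize the vector $\lambda^\uparrow(X)+\lambda^\downarrow(Y)$. Therefore
$$\sum_{j\le n}f(z_j)\ge\sum_{j\le n}f(z_j')\ge\sum_{j\le n}f(1/b_j+a_j')\ge\sum_{j\le n}f(1/b_j+a_j).$$
Letting $n\to\infty$ gives
$$\operatorname{tr}\Sigma\ge3\sum_{\nu\in\mathcal F}\frac1{\sigma(\nu)}-\frac{2r}{\sigma_0}.$$
Dividing by $T$ and passing to the limit in the Riemann sum proves the inequality.

At rest $\Sigma_a=[1/\sigma]$. Moreover, $\Sigma$ is dominated by the covariance operator of the bias error of the filter. The filter is exponentially stable at rest, so the operator norm of $\Sigma$ is $O(1)$. The rank bound then gives $\operatorname{tr}\Sigma\le\operatorname{tr}\Sigma_a+O(1)$. $\square$

This argument does not apply to the observer, which uses only past measurements. For it we need a further assumption.

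**Assumption 2.** Among the roots of $\chi$ with the largest real part, there is a real one.

The next lemma shows that this holds when the bias drifts slowly.

**Lemma 4.** Assumption 2 holds if $q_3\big(4q_1+\tfrac52\sqrt{q_2}\big)\le q_2^2$.

*Proof.* Suppose that Assumption 2 fails. The condition of the lemma is invariant under scaling of the roots. We may therefore take them to be $-1$ and $-\gamma\pm i\mu$ with $0<\gamma<1$. With $m=\gamma^2+\mu^2$ and $z=2(\gamma^2-\mu^2)$,
$$q_1=1+z,\qquad q_2=z+m^2,\qquad q_3=m^2,\qquad |z|\le2m,\qquad 2m=4\gamma^2-z<5.$$
If $z<0$, then $q_2^2/q_3<q_2<m\sqrt{q_2}$. If $z\ge0$, then $q_2^2/q_3\le4+2z+m^2\le4q_1+m\sqrt{q_2}$. In both cases the condition fails. $\square$

Let $h$ be the impulse response of $1/d$. Although $h$ may change sign, its product with a convex decaying weight has its largest gain at zero frequency.

**Lemma 5.** Let $f$ be convex and $C^2$ on $[0,\infty)$, with $f,f',f''$ decaying exponentially. Then, for all real $\omega$,
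$$\Big|\int_0^\infty h(u)f(u)e^{-i\omega u}du\Big|\le\int_0^\infty h(u)f(u)\,du.$$

*Proof.* Such an $f$ is nonnegative and nonincreasing. If $d$ has real roots, then $h\ge0$ and the claim is clear. Otherwise $h(u)=e^{-\gamma u}\sin(\mu u)/\mu$, where $\gamma>\mu>0$ because $q_1=2(\gamma^2-\mu^2)$. Absorbing $e^{-(\gamma-\mu)u}$ into $f$ preserves convexity. After rescaling time we may thus take $h(u)=e^{-u}\sin u$.

Since $f(u)=\int_0^\infty(L-u)_+f''(L)\,dL$, it suffices to prove that
$$G(L)=\int_0^L(L-u)h(u)\big(1-\cos(\omega u+\vartheta)\big)du\ge0$$
for all $L,\omega,\vartheta$. This is clear for $L\le\pi$, and $G''\le0$ on $[\pi,2\pi]$. It remains to treat $L\ge2\pi$.

Let $H$ be the Fourier transform of $(L-u)_+h(u)$, $u\ge0$. We have $H(0)\ge0$ because $\int_0^uh\ge0$ for all $u$. So we must show that $H(0)^2\ge|H(\omega)|^2$. Split $(L-u)_+h=f_0+f_1$, with $f_0=(L-u)h$ and $f_1=(u-L)_+h$. Then
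$$H(0)^2-|H(\omega)|^2=\hat f_0(0)^2-|\hat f_0(\omega)|^2+\iint(2f_0+f_1)(u)f_1(v)\big(1-\cos\omega(u-v)\big)du\,dv.\tag{14}$$

Put $\ell=L-1>5$, $\xi=\omega^2$ and $\Delta=2-\xi+2i\omega$. Then $\hat f_0(\omega)=(\ell-\xi/\Delta)/\Delta$, and
$$\hat f_0(0)^2-|\hat f_0(\omega)|^2=\frac{4\ell\xi+(\ell^2-2\ell-1)\xi^2+\ell^2\xi^4/4}{(4+\xi^2)^2}\ge\frac\ell4\cdot\frac{16\xi+8\xi^2+\xi^4}{16+8\xi^2+\xi^4}\ge\frac54\min(\xi,1).$$
In the double integral we use
$$|2f_0+f_1|(u)\le2(L+u)e^{-u},\qquad |f_1(v)|\le(v-L)_+e^{-v},$$
$$1-\cos\omega(u-v)\le\tfrac12\min(\xi,1)(4+u^2+v^2).$$
Its absolute value is then at most $\min(\xi,1)\,e^{-L}(L^3+5L^2+16L+16)$. The factor depending on $L$ decreases for $L\ge3$, and it is less than $1.1$ at $L=2\pi$. Hence (14) is nonnegative. $\square$

**Theorem 3.** Under Assumptions 1 and 2 there is a constant $c_1$, depending only on the weights and $P(0)$, such that for every motion and every $T>0$,
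$$\int_0^TP_{bb}(t)^{-1}dt\le\Big(\frac{T}{k_4k_5}+c_1\Big)I_3.$$
Consequently, for every unit vector $e$ in the body frame,
$$\liminf_{T\to\infty}\frac1T\int_0^Te^TP_{bb}(t)e\,dt\ge k_4k_5,$$
with equality at rest.

*Proof.* Along any solution of $\dot x=Ax+w$, equation (1) gives
$$\frac d{dt}\,x^TP^{-1}x=\|Cx\|^2-x^TP^{-1}VP^{-1}x+2x^TP^{-1}w\le\|Cx\|^2+w^TV^{-1}w.\tag{15}$$
Also $x_b^TP_{bb}^{-1}x_b\le x^TP^{-1}x$. We apply these two facts to a trajectory built from the optimal one at rest.

Let $\psi$ be the impulse response of $1/\chi$. If all roots are real, $\psi$ is a convolution of positive functions. Otherwise, by Assumption 2, the roots are $-\gamma_0$ and $-\gamma\pm i\mu$ with $\gamma_0\le\gamma$, and
$$\psi(t)=e^{-\gamma_0t}\int_0^te^{-(\gamma-\gamma_0)u}\frac{\sin\mu u}{\mu}\,du.$$
In both cases $\psi\ge0$. With $\partial$ denoting differentiation on $(0,\infty)$, put
$$z=d(\partial)\psi,\qquad \phi=d(-\partial)z.$$
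The identity $\chi(s)\chi(-s)=q_3-s^2d(s)d(-s)$ gives $\phi''=q_3\psi$. Thus $\phi$ is convex, and
$$\phi'(0)=-q_3\int_0^\infty\psi=-k_5,\qquad \phi(0)=q_3\int_0^\infty u\psi(u)\,du=k_4.$$
Integration by parts gives $z(\tau)=\int_0^\infty h(u)\phi(\tau+u)\,du$. Since $\psi(0)=\psi'(0)=0$, it also gives $\int_0^\infty z^2=\int_0^\infty\psi\phi$. Therefore
$$\int_0^\infty\Big(\frac{\phi'^2}{q_3}+z^2\Big)d\tau=-\frac{\phi(0)\phi'(0)}{q_3}=\frac{k_4}{k_5}.\tag{16}$$

Let $A_0,C_0,V_0$ be the parts of $A,C,V$ belonging to position and velocity. Put
$$P_0=\begin{bmatrix}\alpha&\beta\\\beta&\alpha\beta\end{bmatrix}\otimes I_3,\qquad F_0=A_0-P_0C_0^TC_0.$$
Then $F_0$ is Hurwitz and $A_0P_0+P_0F_0^T+V_0=0$. Set $R=0$ outside $[0,T]$. Fix $t\in[0,T]$ and a unit vector $e$. For $s\le t$ define
$$x_b(s)=\phi(t-s)e,\qquad \dot\zeta=F_0\zeta-\begin{bmatrix}0\\Rx_b\end{bmatrix},\qquad -\dot\eta=F_0^T\eta+C_0^TC_0\zeta,$$
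with $\zeta=0$ for $s\le0$ and $\eta(t)=0$. Then $C_0\zeta=-h*(Rx_b)$.

Put $(x_p,x_v)=\zeta-P_0\eta$. Direct differentiation shows that $\dot x=Ax+w$ with $w=(-V_0\eta,\dot x_b)$, and that
$$\|Cx\|^2+w^TV^{-1}w=\|C_0\zeta\|^2+\frac{\|\dot x_b\|^2}{q_3}+\frac d{ds}\,\eta^TP_0\eta.$$
Both $\phi$ and $e^{F_0s}$ decay exponentially. So there are $c_0,\delta>0$, independent of $R,e,t,T$, with $x(0)^TP(0)^{-1}x(0)\le c_0e^{-\delta t}$. Integrating (15) over $[0,t]$ and using $\eta(t)=0$, we obtain
$$k_4^2\,e^TP_{bb}(t)^{-1}e\le c_0e^{-\delta t}+\int_0^\infty\frac{\phi'^2}{q_3}\,d\tau+\int_0^\infty\Big\|\int_0^\infty h(u)\phi(\tau+u)R(t-\tau-u)e\,du\Big\|^2d\tau.$$

Now integrate over $t\in[0,T]$. For fixed $\tau$, the inner integral is a convolution applied to $Re$, whose squared $L^2$ norm is $T$. By Lemma 5 with $f=\phi(\tau+\cdot)$, the Fourier transform of its kernel is bounded by $z(\tau)$. Plancherel's theorem and (16) give
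$$k_4^2\int_0^Te^TP_{bb}^{-1}e\,dt\le\frac{c_0}\delta+\frac{k_4}{k_5}T.$$
This is the first claim. The second follows from the Cauchy–Schwarz inequality
$$T^2\le\int_0^Te^TP_{bb}e\,dt\,\int_0^Te^TP_{bb}^{-1}e\,dt.\qquad\square$$

The Kalman–Bucy filter is optimal for (2). Under Assumptions 1 and 2, the lower bound $k_4k_5$ therefore applies to every causal estimator of the bias, including the constant gain observer of [3].

## 4 Numerical examples

The weights used in [3] are $Q=I_3$ and $V=0.1I_9$. Here $\alpha\approx0.856$, $k_3\approx1.456$ and $\Lambda=3$. By Theorem 1, the long-run mean of $\frac13\operatorname{tr}P_{pp}$ lies between $\alpha$ and $k_3$ for every motion, and neither bound can be improved. Theorem 2 also applies. The roots of $\chi$ are approximately $-0.650$ and $-0.403\pm0.569i$, so Theorem 3 does not cover these weights.

The next example shows that rest need not be the worst motion for the velocity. Take $(q_1,q_2,q_3)=(2,194,72)$, which satisfies the condition of Lemma 4, and $R(t)=\exp(2t\,e_{3\times})$. In the coordinates $(x_p,x_v,-Rx_b)$ the system is time invariant. The $e_3$ direction behaves as at rest. Identifying the perpendicular plane with $\mathbb C$, we have
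$$A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&2i\end{bmatrix},\qquad P=\begin{bmatrix}6&17-i&6-6i\\17+i&96&48-24i\\6+6i&48+24i&156\end{bmatrix}.$$
Substitution verifies $AP+PA^*-Pe_1e_1^TP+\mathrm{diag}(2,194,72)=0$. The leading minors of $P$ are $6$, $286$ and $35400$, so it is the stabilizing solution.

At rest, (3) shows that $k_3$ is the root above $\sqrt2$ of $(k^2-2)^2/4-2\sqrt{72}\,k-194$. This function is convex on $[\sqrt2,\infty)$, negative at $\sqrt2$ and positive at $6.04$. Hence $k_3<6.04$, $k_4<17.25$ and $k_3k_4-k_5<95.8<96$. The limiting variances along an axis perpendicular to the spin are as follows.

| | Position | Velocity | Bias |
|---|---|---|---|
| Rest (rounded) | 6.036 | 95.44 | 146.1 |
| Spin (exact) | 6 | 96 | 156 |

Finally, the time average in Theorem 1 cannot be removed. Take $P(0)=I_9$, follow the motion (13) on $[0,L]$, and then stop. Let $c\to\infty$ through multiples of $2\pi/L$. By averaging, $P(L)$ tends to the solution of (1) with $R=0$, in which the bias is uncorrelated with the other states and $P_{bb}=(1+q_3L)I_3$. Apply Lemma 1 on $[L,L+1]$, together with $\det(I+\mathcal K)\ge1+\operatorname{tr}\mathcal K$. This gives
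$$\liminf_{c\to\infty}\int_L^{L+1}\operatorname{tr}P_{pp}\,dt\ge\log\Big(1+\frac{3(1+q_3L)}{20}\Big).$$
The right side is unbounded in $L$. So no bound on the instantaneous position variance holds for all motions.

## 5 Conclusion

We have compared all rotations for the variable gain observer of [3], assuming isotropic weights and an exactly known attitude. The long-run mean position variance is largest at rest, and its infimum is that of an accelerometer without bias. A single algebraic Riccati equation therefore gives the exact worst case for this mean. Rest is also the best motion for the long-run mean bias error of the smoother, and for that of the observer when the slowest pole at rest is real.

We do not know whether Theorem 3 remains true without Assumption 2. Other topics for future work are the worst motion for the velocity error, anisotropic weights, and noisy attitude measurements.

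## References

[1] M.-D. Hua and G. Allibert. Riccati observer design for pose, linear velocity and gravity direction estimation using landmark position and IMU measurements. *IEEE Conference on Control Technology and Applications*, 1313–1318, 2018.

[2] S. de Marco, M.-D. Hua, T. Hamel and C. Samson. Position, velocity, attitude and accelerometer-bias estimation from IMU and bearing measurements. *European Control Conference*, 1003–1008, 2020.

[3] S. Shanbhag and D. E. Chang. Angular velocity and linear acceleration measurement bias estimators for the rigid body system with global exponential convergence. arXiv:2401.11191, 2024.

[4] R. S. Bucy. The Riccati equation and its bounds. *Journal of Computer and System Sciences*, 6:343–353, 1972.

[5] S. Hong, M. H. Lee, H.-H. Chun, S.-H. Kwon and J. L. Speyer. Observability of error states in GPS/INS integration. *IEEE Transactions on Vehicular Technology*, 54(2):731–743, 2005.

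[6] J. Collin. MEMS IMU carouseling for ground vehicles. *IEEE Transactions on Vehicular Technology*, 64(6):2242–2251, 2015.

[7] J. Collin, M. Kirkko-Jaakkola and J. Takala. Effect of carouseling on angular rate sensor error processes. *IEEE Transactions on Instrumentation and Measurement*, 64(1):230–240, 2015.

[8] T. E. Duncan. On the calculation of mutual information. *SIAM Journal on Applied Mathematics*, 19(1):215–220, 1970.

[9] H. L. Van Trees. *Detection, Estimation, and Modulation Theory, Part III*, Chapter 2. Wiley, 1971.

[10] N. Wan, D. Li and N. Hovakimyan. An information-theoretic analysis of continuous-time control and filtering limitations by the I-MMSE relationships. arXiv:2201.00995, 2022.

[11] A. Horn. On the singular values of a product of completely continuous operators. *Proceedings of the National Academy of Sciences*, 36:374–375, 1950.

[12] M. Fiedler. Bounds for the determinant of the sum of Hermitian matrices. *Proceedings of the American Mathematical Society*, 30:27–31, 1971.

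[13] R. Bhatia. *Matrix Analysis*. Springer, 1997.
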